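\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inc}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Geometric Convergence of a Relaxed Classical Schwarz Method for the Extended Maxwell System, without Overlap and with Cross Points}
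\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-overlapping Schwarz methods for Maxwell's equations with classical or optimized local transmission conditions slow down under mesh refinement. For general decompositions, geometric convergence has so far been obtained with non-local interface operators. We remove the need for such operators by adding two scalar unknowns, which make the divergence constraints part of the system. The classical Schwarz method for this extended system, with pointwise characteristic transmission conditions and any fixed relaxation parameter in $(0,1)$, converges geometrically to the solution of Maxwell's equations. This holds for time discretized and non-resonant time harmonic problems, and for subdomains built from Lipschitz cells, with arbitrary cross points. The coefficients are scalar and piecewise Lipschitz. They may jump across disjoint closed interior Lipschitz surfaces, which must be $C^1$ or polyhedral in the conducting time harmonic case. For upwind discontinuous Galerkin discretizations of fixed degree on shape regular meshes, sufficiently fine in the time harmonic case, the convergence factor is bounded away from one independently of the mesh size. In the time discretized case the bound is also independent of the time step $\Delta t\le2$, and of the number of subdomains if these are unions of shape regular tetrahedra of diameter at least $\Delta t/2$.
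\end{abstract}

\section{Introduction}

Schwarz methods solve a boundary value problem through repeated solves on subdomains, which pass boundary data to their neighbors. Lions \cite{Lions} and Despr\'es \cite{Despres} showed that overlap is unnecessary if these data are of Robin type, and the idea was carried over to Maxwell's equations in \cite{DJR}. For first order hyperbolic systems the natural data are the incoming characteristic variables \cite{Quarteroni}, and the resulting algorithm is known as the classical Schwarz method. Energy arguments prove convergence of such methods in great generality, but give no rate.

Dolean, Gander and Gerardo-Giorda \cite{DGG} computed the rate for Maxwell's equations on two half spaces. Without overlap, the convergence factor tends to one for high tangential frequencies. They constructed a hierarchy of optimized second order transmission conditions, whose best member has, without overlap and on a mesh of size $h$, the factor $1-O(h^{1/4})$ in the time harmonic case and $1-O(h^{1/5})$ in the time discretized case. Related conditions are developed in \cite{RawatLee,DGLLP}. The last example of \cite{DGG} has a conducting inclusion and eight subdomains with cross points, and lies outside the analysis given there. For recent results with overlap, see \cite{CGSY}.

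A second line of work obtains geometric convergence by giving up locality. Collino, Ghanemi and Joly \cite{CGJ} used relaxation and non-local impedance operators on decompositions without cross points, see also \cite{CJL}. Claeys \cite{Claeys} and Claeys and Parolin \cite{CP} admitted cross points by replacing the swap of data between neighbors with a global problem on the union of all interfaces. The corresponding method for Maxwell's equations is due to Claeys, Collino and Parolin \cite{CCP}, who describe geometric convergence as out of reach for local operators. A unified account is given in \cite{Pechstein}.

We show here that geometric convergence is possible with pointwise conditions and a pointwise exchange. Two of the six characteristic variables of Maxwell's equations, the normal components of the fields, have speed zero, and the classical method does not transmit them. They start to propagate once the divergence constraints are coupled to two auxiliary scalar unknowns, which vanish in the solution. The system is then elliptic, and arbitrary $L^2$ functions are admissible as jumps across the interfaces. Since $L^2$ can be cut into pieces freely, cross points need no treatment. We prove the following for the relaxed classical method applied to this system, under the assumptions (A1)--(A3) of Section~\ref{sec:maxwell}.
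\begin{itemize}
\item It converges geometrically on general decompositions, with conductivity and with material interfaces that may cross the subdomain interfaces (Theorem~\ref{thm:main}).
\item For time discretized problems in vacuum and two half spaces, its convergence factor with relaxation parameter $1/2$ is exactly $1/\sqrt2$ (Theorem~\ref{thm:half}). On general decompositions the factor stays away from one as $\Delta t\to0$, and also as the number of subdomains grows, if these consist of shape regular tetrahedra of diameter at least $\Delta t/2$ (Theorem~\ref{thm:time}).
\item These bounds for general decompositions hold uniformly in the mesh size for upwind discontinuous Galerkin discretizations of fixed degree on shape regular meshes, which must be fine enough in the time harmonic case (Theorem~\ref{thm:dg}).
\end{itemize}
The price is eight unknowns instead of six. In the time harmonic case we do not quantify the dependence on the frequency or on the decomposition. Edge elements and the Yee scheme are not covered.

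The extended system is not new. It goes back to Picard \cite{Picard}, appears with variable coefficients in \cite{OS}, and is used for divergence cleaning in \cite{Munz}. Its $L^2$ boundary theory, including Rellich identities and the reduction of transmission problems to the double layer operator, comes from \cite{MM,Axelsson}, and has been applied to boundary integral equations in \cite{HR}. The use of relaxation to turn a lower bound into a rate is from \cite{CGJ}. Classical Schwarz methods for operators of Dirac type were studied by Fourier analysis for the Cauchy--Riemann equations \cite{DG}, and are used in lattice field theory \cite{Luscher}. Iterations on characteristic variables for upwind discretizations appear in \cite{DLP,PGCM}. Recently \c{S}{\i}k, Teixeira and Shanker \cite{STS} reported numerically a large gain from transmitting normal fluxes in a dual-primal method for the unextended equations. To our knowledge, none of these works gives a geometric or mesh independent rate for a pointwise method with cross points.

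Section~\ref{sec:maxwell} introduces the extended system and its characteristic variables. Section~\ref{sec:harmonic} defines the algorithm and proves geometric convergence for time harmonic solutions. Section~\ref{sec:time} treats time discretizations, and Section~\ref{sec:dg} the discretization in space. Section~\ref{sec:concl} closes with open questions.

\section{Maxwell's Equations}\label{sec:maxwell}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain. In units for which $\varepsilon=\mu=1$ in vacuum, we consider
\begin{equation}\label{maxwell}
 saE-\curl H=-J,\qquad s\mu H+\curl E=G,\qquad a:=\varepsilon+\sigma/s .
\end{equation}
Here $s=\ii\omega$ with $\omega>0$ for time harmonic solutions, and $s=2/\Delta t$ for one step of the implicit midpoint rule. For a unit normal $n$ we write $E_n=n\cdot E$ and $E_T=E-E_nn$. On all of $\partial\Omega$ we impose either the impedance condition $E_T+n\times H=0$ or the perfect conductor condition $E_T=0$. The sources $J,G$ belong to $H(\dv;\Omega)$, with $G_n=0$ on $\partial\Omega$ for the perfect conductor. We assume throughout:
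\begin{itemize}
\item[(A1)] The material interface $\Gamma$ is the union of finitely many, possibly no, disjoint surfaces $\Gamma_l\subset\Omega$, each the connected boundary of a bounded Lipschitz domain. The scalar coefficients $\varepsilon,\mu\ge c_0>0$ and $\sigma\ge0$ are Lipschitz on each component of $\Omega\setminus\Gamma$. If $a$ is not real, each $\Gamma_l$ is $C^1$ or polyhedral.
\item[(A2)] For all such sources the boundary value problem has a unique solution $E,H\in H(\curl;\Omega)$ with $E_T\in L^2(\partial\Omega)$. This is automatic for $s>0$, and excludes resonances for $s=\ii\omega$.
\item[(A3)] $\Omega$ is partitioned into finitely many Lipschitz domains $Q\subset\Omega\setminus\Gamma$, called cells. Each of the non-overlapping subdomains $\Omega_i$ is a union of cells.
\end{itemize}
We denote by $\cF\supset\Gamma$ the union of the interfaces between cells, and by $\Sigma\subset\cF$ the part that separates different subdomains. Any number of subdomains may meet at an edge or a point.

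The extended system for $u=(E,H,\varphi,\psi)\in\mathbb C^8$ is
\begin{equation}\label{extended}
\begin{aligned}
 saE-\curl H+\bar a\nabla(\varphi/\bar a)&=-J, &
 |s|\varphi+a^{-1}\dv(aE)&=-(sa)^{-1}\dv J,\\
 s\mu H+\curl E+\mu\nabla(\psi/\mu)&=G, &
 |s|\psi+\mu^{-1}\dv(\mu H)&=(s\mu)^{-1}\dv G .
\end{aligned}
\end{equation}
A solution of \eqref{maxwell} satisfies it with $\varphi=\psi=0$. In each cell it has the form $\cA u:=Du+Vu=f$, where
$$
 Du=(-\curl H+\nabla\varphi,\ \curl E+\nabla\psi,\ \dv E,\ \dv H),\qquad
 V=\diag(saI_3,s\mu I_3,|s|,|s|)+V_0 .
$$
The bounded matrix $V_0$ contains $\nabla a/a$ and $\nabla\mu/\mu$ and is skew-Hermitian. Hence
\begin{equation}\label{dissip}
 \re(Vu,u)\ge|s|\,(\|\varphi\|^2+\|\psi\|^2).
\end{equation}
We write $(\cdot,\cdot)$ and $\la\cdot,\cdot\ra$ for the $L^2$ products on volumes and surfaces. Norms are $L^2$ norms unless indicated, and $\lesssim$ means $\le$ up to a constant.

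The characteristic matrix of $D$ is
$$
 A(n)u=(-n\times H+\varphi n,\ n\times E+\psi n,\ E_n,\ H_n).
$$
It is symmetric and $A(n)^2=|n|^2I$. Thus $D^2=\Delta$, and for $|n|=1$ all characteristic speeds are $\pm1$, with orthogonal projections $P_\pm=\frac12(I\pm A(n))$. The quantities that have to be continuous across a surface are
$$
 \tau u=(E_T+aE_nn,\ H_T+\mu H_nn,\ \varphi/\bar a,\ \psi/\mu),
$$
and the scaling preserves the flux: $A(n)\tau u\cdot\overline{\tau v}=A(n)u\cdot\bar v$. Isometric coordinates for $P_\pm\tau u$ are the characteristic variables
\begin{equation}\label{charvar}
 w_\pm(u)=\tfrac1{\sqrt2}\,\big(E_T\mp n\times H,\ \ \varphi/\bar a\pm aE_n,\ \ \psi/\mu\pm\mu H_n\big).
\end{equation}
The first entry is the usual impedance trace, and the other two are new.

We complete the impedance condition by $\varphi=\psi=0$, and the perfect conductor condition by $\varphi=H_n=0$. These conditions read $Bu=0$, and their adjoints $B'u=0$, where
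$$
 Bu=w_--Rw_+,\qquad B'u=w_+-Rw_-,\qquad R=\diag(0,-1,-1)\ \text{ or }\ R=\diag(-1,-1,1),
$$
respectively. The form $q(u)=|w_+|^2+|w_-|^2-2\re(Rw_+\cdot\bar w_-)$ dominates $|Bu|^2$ and $|B'u|^2$. In the two cases it equals
\begin{equation}\label{q}
 |E_T|^2+|H_T|^2+2|\varphi/a|^2+2|\psi/\mu|^2
 \qquad\text{and}\qquad
 2\big(|E_T|^2+|\varphi/a|^2+|\mu H_n|^2\big).
\end{equation}

\section{Time Harmonic Solutions}\label{sec:harmonic}

In this section $s=\ii\omega$ is fixed, and constants may depend on it. All statements and proofs apply equally to a fixed $s>0$.

\subsection{The Classical Schwarz Algorithm with Relaxation}

For a bounded Lipschitz domain $Q$, let $\cH(Q)$ be the space of $u\in L^2(Q)^8$ with $Du\in L^2(Q)^8$ for which there is $\gamma u\in L^2(\partial Q)^8$ such that
\begin{equation}\label{green}
 (Du,v)_Q+(u,Dv)_Q=\la A(n)\gamma u,v\ra_{\partial Q}\qquad\text{for all }v\in C_c^\infty(\R^3)^8 .
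\end{equation}
The trace $\gamma u$ is unique because $A(n)$ is invertible. This is a Hilbert space for each of the norms
$$
 \|u\|_t^2=t\|u\|^2+t^{-1}\|Du\|^2+\|\gamma u\|^2,\qquad t\ge1 .
$$
Let $\cH$ be the product of the spaces $\cH(Q)$ over all cells, with $\|\cdot\|_\cH=\|\cdot\|_1$. Operators act on $\cH$ cell by cell, and $\tau u$ is computed from $\gamma u$ and the coefficients of that cell.

Exactly two cells meet at almost every point of $\cF$. Let $n$ point from side 1 to side 2, and put $[v]=v_2-v_1$ and $\{v\}=\frac12(v_1+v_2)$. We collect the incoming data of both sides in one vector, and likewise the outgoing data:
$$
 u^\inc=P_-\tau u_1+P_+\tau u_2,\qquad u^\out=P_+\tau u_1+P_-\tau u_2,\qquad
 j(u)=u^\inc-u^\out=A(n)[\tau u].
$$
These do not depend on the orientation of $n$. Given $\theta\in(0,1)$ and $g^0\in L^2(\Sigma)^8$, the algorithm computes for $m=0,1,\dots$
\begin{equation}\label{schwarz}
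\begin{aligned}
 &\cA u^m=f\ \text{ in the cells},\qquad j(u^m)=0\ \text{ on }\cF\setminus\Sigma,\qquad Bu^m=0\ \text{ on }\partial\Omega,\\
 &(u^m)^\inc=g^m\ \text{ on }\Sigma,\qquad\quad g^{m+1}=(1-\theta)g^m+\theta\,(u^m)^\out .
\end{aligned}
\end{equation}
The problem for $u^m$ splits into independent subdomain problems, since $(u^m)^\inc=g^m$ prescribes for each $\Omega_i$ the variables $w_-$ of \eqref{charvar}, taken with its own outward normal. For $\theta=1$ this is the classical Schwarz method for \eqref{extended}. For $\theta=\frac12$ the update is simply $g^{m+1}=\{\tau u^m\}$.

\subsection{Square Integrable Traces}

Let $\cS g=(4\pi|x|)^{-1}*(g\,dS)$ be the single layer potential of a surface density $g$, and $\cK$ the double layer operator. For a bounded Lipschitz domain $Q$, let $d$ be the distance to $\partial Q$ and $N$ the non-tangential maximal function. We use the following results.
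\begin{itemize}
\item[(R1)] For $g\in L^2(\partial Q)$, $\nabla\cS g$ has non-tangential limits almost everywhere from both sides, and $\|N\nabla\cS g\|\lesssim\|g\|$. The means of the two limits of $-\dv\cS(gn)$ and of $n\cdot\nabla\cS g$ are $\cK g$ and $\cK^*g$ \cite{CMM,Verchota}.
\item[(R2)] If $y$ is harmonic in $Q$, then $\|d^{1/2}\nabla y\|+\|y\|_{H^{1/2}(Q)}\lesssim\|Ny\|$ \cite{Dahlberg,JK}.
\item[(R3)] If a measure $\mathfrak m$ on $Q$ gives mass $O(\delta^2)$ to every ball of radius $\delta$, then $\int|y|^2d\mathfrak m\lesssim\|Ny\|^2$ for continuous $y$ (Carleson's lemma \cite[Ch.~II]{Stein}).
\item[(R4)] For $|\lambda|>\frac12$, $\lambda-\cK$ is invertible on $L^2(\Gamma_l)$ if $\lambda$ is real \cite{EFV}, or if $\Gamma_l$ is $C^1$ or polyhedral \cite{FJR,Elschner}; see also \cite[\S\S1--2]{CHPV}.
\item[(R5)] If $e$, $\curl e$ and $\dv e$ are in $L^2(\Omega)$, and one of the traces $n\times e$, $n\cdot e$ is in $L^2(\partial\Omega)$, then so is the other \cite{Costabel}.
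\end{itemize}
The operator $\cC=-D\big((4\pi|x|)^{-1}*\,\cdot\,\big)$ inverts $D$ on compactly supported distributions. We call $\cC(g\,dS)$ a Cauchy integral. If $F$ is supported in a ball of radius $\delta$, the theorems of Plancherel and Sobolev give
\begin{equation}\label{volume}
 \|\nabla\cC F\|_{\R^3}=\|F\|,\qquad \|\cC F\|_{\R^3}\lesssim\|F\|_{L^{6/5}}\lesssim\delta\|F\| .
\end{equation}

\begin{lemma}\label{lem:H}
Let $Q$ and $Q'$ be bounded Lipschitz domains.
\begin{enumerate}
\item[(i)] $H^1(Q)^8$ is dense in $\cH(Q)$, so that \eqref{green} holds for all $u,v\in\cH(Q)$. The embedding of $\cH(Q)$ in $L^2$ is compact. If a component of $u$ lies in $H^1(Q)$, the same component of $\gamma u$ is its usual trace.
\item[(ii)] If $Q'\subset Q$, restriction is bounded from $\cH(Q)$ to $\cH(Q')$. If $Q'\subset Q$ or $Q'\cap Q=\emptyset$, the Cauchy integral is bounded from $L^2(\partial Q)^8$ to $\cH(Q')$.
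\item[(iii)] For $t\ge1$, each $u\in\cH(Q)$ splits as $u_0+u_1$, with $u_1$ smooth in $Q$ and, uniformly in $t$,
$$
 t\|u_0\|^2+t^{-1}\|\nabla u_0\|^2+\|Nu_1\|^2+\|d^{1/2}\nabla u_1\|^2\lesssim\|u\|_t^2 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $u$ by zero. By \eqref{green},
\begin{equation}\label{repr}
 u=\cC(1_QDu)-\cC(A(n)\gamma u\,dS),
\end{equation}
and the first term is in $H^1$. Let $y$ be any Cauchy integral with density in $L^2(\partial Q)^8$. It is harmonic, with $Dy=0$, off $\partial Q$. Choose a finite partition of unity $\chi_k$ on $\overline Q$ and vectors $e_k$ that point non-tangentially into $Q$ on $\partial Q\cap\operatorname{supp}\chi_k$. The fields $y_\alpha=\sum_k\chi_k\,y(\cdot+\alpha e_k)$ are smooth on $\overline Q$ for small $\alpha>0$. By (R1) and dominated convergence, $y_\alpha\to y$ and $Dy_\alpha\to0$ in $L^2(Q)$ as $\alpha\to0$, and the traces converge in $L^2(\partial Q)$ to the non-tangential limit of $y$. A component of $y$ that lies in $H^1$ is approximated in $H^1$. Together with (R2) this proves (i). It also shows that the Cauchy integral is bounded into $\cH(Q)$, and in the same way into $\cH$ of the exterior of $Q$ within a large ball.

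For $u\in H^1(Q)^8$ and $Q'\subset Q$, we bound the two terms of \eqref{repr} on $\partial Q'\cap Q$ by the trace theorem and by (R3). On $\partial Q'\cap\partial Q$ the trace is $\gamma u$. Density gives the first claim of (ii), and the second follows from it.

For (iii), take a partition of unity $\chi_k$ subordinate to balls of radius $1/t$ with bounded overlap, and cutoffs $\tilde\chi_k$ equal to one on these balls and supported in the doubled balls, all with gradients $O(t)$. Write $\chi_ku=v_k+y_k$ as in \eqref{repr}, and set $u_0=\sum\tilde\chi_kv_k$ and $u_1=\sum\tilde\chi_ky_k$. The bound for $u_0$ follows from \eqref{volume}. The bound for $u_1$ follows from (R1), (R2) and bounded overlap. Here $y_k=0$ unless the ball meets $\partial Q$, so the terms with $\nabla\tilde\chi_k$ are bounded by $t\int_{\{d\lesssim1/t\}}|y_k|^2\lesssim\|Ny_k\|^2$, by (R3).
\end{proof}

Put $\cA'=-D+V^*$. Summing \eqref{green} over the cells gives two expressions for one sesquilinear form on $\cH$:
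\begin{equation}\label{form}
\begin{aligned}
 b(u,v)&:=(\cA u,v)+\la j(u),v^\inc\ra_\cF+\la Bu,w_-(v)\ra_{\partial\Omega}\\
 &\phantom{:}=(u,\cA'v)-\la u^\out,j(v)\ra_\cF+\la w_+(u),B'v\ra_{\partial\Omega}.
\end{aligned}
\end{equation}
Indeed, the boundary terms of \eqref{green} on $\cF$ add up to $-\la j(u),\{\tau v\}\ra-\la\{\tau u\},j(v)\ra$, while $v^\inc=\{\tau v\}+\frac12j(v)$ and $u^\out=\{\tau u\}-\frac12j(u)$. Averaging the two expressions yields the energy identity
\begin{equation}\label{energy}
 \re b(u,u)=\re(Vu,u)+\tfrac12|u|_*^2,\qquad |u|_*^2:=\|j(u)\|_\cF^2+\int_{\partial\Omega}q(u).
\end{equation}
The next estimate says that the jumps control the full traces. It is the step at which the extension is needed.

\begin{lemma}\label{lem:trace}
For all $u\in\cH$ and $t\ge1$, with a constant independent of $t$,
$$
 \|\gamma u\|^2\lesssim|u|_*^2+t\|u\|^2+t^{-1}\|Du\|^2 .
$$
The constant is uniform over all $a$ with bounded Lipschitz constants on the components of $\Omega\setminus\Gamma$ and values in a fixed compact subset of $\{\re z>0,\ \operatorname{Im}z\le0\}$, real unless every $\Gamma_l$ is $C^1$ or polyhedral.
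\end{lemma}

\begin{proof}
Let $\delta=\delta_0/t$ with $\delta_0\le1$ small. Take smooth $\chi_k$ with $\sum\chi_k^2=1$ and $|\nabla\chi_k|\lesssim1/\delta$, supported in balls of radius $\delta$ with bounded overlap. Both $\|\gamma u\|^2$ and $|u|_*^2$ are integrals of pointwise quadratic forms. It therefore suffices to show, for $u$ supported in one ball, that
$$
 \|\gamma u\|\lesssim Y,\qquad Y^2:=|u|_*^2+\delta\|Du\|^2+\delta^{-1}\|u\|^2 .
$$
The ball meets at most one of the surfaces $\partial\Omega$, $\Gamma_l$. Let $F$ be the cellwise $Du$. After extension by zero, $u=\cC F+\cC(\beta\,dS)$, where $\beta=A(n)[\gamma u]$ on $\cF$ and $\beta=-A(n)\gamma u$ on $\partial\Omega$. By \eqref{volume} and the multiplicative trace inequality, $\|\gamma\cC F\|\lesssim\delta^{1/2}\|F\|$. Off $\Gamma$ the coefficients are continuous, so that $|\beta|\lesssim|j(u)|$ on $\cF\setminus\Gamma$. Lemma~\ref{lem:H}(ii) now gives
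\begin{equation}\label{basic}
 \|\gamma u\|\lesssim Y+\|\beta\|_\Gamma+\|\gamma u\|_{\partial\Omega}.
\end{equation}
Two cases remain.

\emph{The ball meets $\partial\Omega$.} For small $\delta_0$ there is a constant unit vector $\nu$ with $\nu\cdot n\ge c>0$ on this part of $\partial\Omega$. The field
$$
 X=\nu\,(|\psi|^2-|E|^2)+2\re\big((\nu\cdot\bar E)E-\bar\psi\,\nu\times E\big)
$$
satisfies
\begin{align*}
 \dv X&=2\re\big((\bar\psi\nu+\bar E\times\nu)\cdot(\curl E+\nabla\psi)+(\nu\cdot\bar E)\dv E\big),\\
 X\cdot n&=(\nu\cdot n)\big(|\psi|^2+|E_n|^2-|E_T|^2\big)+O\big(|E_T|(|\psi|+|E_n|)\big).
\end{align*}
We integrate over each cell, which Lemma~\ref{lem:H}(i) permits, and sum. The terms on $\cF$ cancel up to $O(\|\beta\|_\cF\|\gamma u\|)$, so
$$
 \Big|\int_{\partial\Omega}X\cdot n\Big|\lesssim\|F\|\|u\|+\|\beta\|_\cF\|\gamma u\|\lesssim Y^2+Y\|\gamma u\| .
$$
Up to this error, each of $\|E_T\|^2$ and $\|\psi\|^2+\|E_n\|^2$ bounds the other on $\partial\Omega$. The same holds with $(-\varphi,H)$ in place of $(\psi,E)$. By \eqref{q}, $q$ controls one of the two quantities in each pair. Hence $\|\gamma u\|_{\partial\Omega}^2\lesssim Y^2+Y\|\gamma u\|$, and \eqref{basic} gives the claim.

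\emph{The ball meets $\Gamma_l$.} The components $(\psi,E)$ of $\cC(\beta\,dS)$ depend only on $n\times[E]+[\psi]n$ and $[E_n]$, and $|n\times[E]|\le|j(u)|$. Up to fields whose traces are $O(Y)$ in $L^2$, we thus have
$$
 \psi=-\dv\cS([\psi]n),\qquad E=\curl\cS([\psi]n)-\nabla\cS[E_n],
$$
with densities on $\Gamma_l$. By (R1), in $L^2(\Gamma_l)$,
$$
 \{\psi\}=\cK[\psi]+O(Y),\qquad \{E_n\}=-\cK^*[E_n]+O\big(Y+\|[\psi]\|\big).
$$
We also know that $[\psi/\mu]$ and $[aE_n]$ are $O(Y)$. Freeze the one-sided values of the coefficients at a point of $\Gamma_l$ in the ball. This causes an error $O(\delta\|\gamma u\|)$ on all of $\Gamma_l$, since $u$ vanishes outside the ball. Using $[cv]=\{c\}[v]+[c]\{v\}$ we obtain
\begin{align*}
 \big\|(\{\mu^{-1}\}+[\mu^{-1}]\cK)[\psi]\big\|&\lesssim Y+\delta\|\gamma u\|,\\
 \big\|(\{a\}-[a]\cK^*)[E_n]\big\|&\lesssim Y+\delta\|\gamma u\|+\|[\psi]\| .
\end{align*}
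For each of $c=a,\mu,1/\bar a,1/\mu$ we have $\re(c_1\bar c_2)>0$, that is $|\{c\}|>\frac12|[c]|$. The operators on the left are therefore invertible by (R4), uniformly on compact sets of values. This bounds first $[\psi]$ and then $[E_n]$. The pair $(-\varphi,H)$ is treated in the same way, with $1/\bar a$ and $\mu$. So $\|\beta\|_\Gamma\lesssim Y+\delta\|\gamma u\|$, and for small $\delta_0$ the last term is absorbed in \eqref{basic}.
\end{proof}

\subsection{The Transmission Problem}

We now solve \eqref{extended} with arbitrary jumps. Define
$$
 \cL u=(\cA u,\,j(u),\,Bu),\qquad \cL'u=(\cA'u,\,j(u),\,B'u).
$$
These are bounded maps from $\cH$ to the product of the corresponding $L^2$ spaces on $\Omega$, $\cF$ and $\partial\Omega$.

\begin{proposition}\label{prop:iso}
$\cL$ and $\cL'$ are isomorphisms.
\end{proposition}

\begin{proof}
By \eqref{dissip}, \eqref{form} and \eqref{energy}, $|u|_*^2\lesssim\|\cL u\|\,\|u\|_\cH$. Since $\|Du\|\lesssim\|\cA u\|+\|u\|$, Lemma~\ref{lem:trace} gives $\|u\|_\cH\lesssim\|\cL u\|+\|u\|$. The embedding in $L^2$ is compact, so $\cL$ has closed range. The same is true of $\cL'$.

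If $\cL u=0$, then $b(u,u)=0$, and $\varphi=\psi=0$ by \eqref{dissip}. Their traces vanish by Lemma~\ref{lem:H}(i). Then $(E,H)$ solves the homogeneous Maxwell problem, and $u=0$ by (A2). If $\cL'u=0$, again $\varphi=\psi=0$, and $(\bar E,-\bar H)$ solves that problem. Both maps are thus injective.

Suppose that $(v,r,y)$ is orthogonal to the range of $\cL$:
$$
 (\cA u,v)+\la j(u),r\ra_\cF+\la Bu,y\ra_{\partial\Omega}=0\qquad\text{for all }u\in\cH .
$$
Take for $u$ a test function restricted to one cell. The resulting identity is \eqref{green} for $v$, so $v\in\cH$ and $\cA'v=0$. Comparing with \eqref{form}, we find
$$
 \la j(u),r-v^\inc\ra-\la u^\out,j(v)\ra+\la Bu,y-w_-(v)\ra+\la w_+(u),B'v\ra=0 .
$$
The pairs $(j(u),u^\out)$ and $(Bu,w_+(u))$ are pointwise invertible functions of the traces of $u$, and these traces are dense in $L^2$. Hence $\cL'v=0$, $r=v^\inc$ and $y=w_-(v)$, so all three vanish. Thus $\cL$ is onto. Exchanging the two lines of \eqref{form} proves the same for $\cL'$.
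\end{proof}

\begin{proposition}\label{prop:equiv}
If $(E,H)$ solves Maxwell's problem, then $u=(E,H,0,0)$ belongs to $\cH$, and $\cL u=(f,0,0)$.
\end{proposition}

\begin{proof}
Only $u\in\cH$ needs proof, since $E,H\in H(\curl)$ and $aE,\mu H\in H(\dv)$ then give $j(u)=0$. Let $(e,c)$ be $(E,a)$ or $(H,\mu)$. On $\partial\Omega$, either $n\times e\in L^2$ or $n\cdot e=0$. We must show that $(e,0,0,0)\in\cH$, which we abbreviate to $e\in\cH$.

Let $\chi\in C_c^\infty(\Omega)$ equal one near $\Gamma$. Then $(1-\chi)e\in\cH$ by (R5) and Lemma~\ref{lem:H}(ii). The regular decomposition of $H_0(\curl)$ gives $\chi e=e_1+\nabla v$ with $e_1\in H^1(\Omega)^3$ and $v\in H_0^1(\Omega)$. Consequently $\dv(c\nabla v)=f_0+g\,dS$ with $f_0\in L^2(\Omega)$ and $g\in L^2(\cF)$. It remains to show that this implies $\nabla v\in\cH$.

Let $W=\{v\in H_0^1(\Omega):\nabla v\in\cH\}$ and $c_\alpha=1-\alpha+\alpha c$ for $0\le\alpha\le1$. Define $L_\alpha:W\to L^2(\Omega)\times L^2(\cF)$ by $L_\alpha v=(f_0,g)$, where $\dv(c_\alpha\nabla v)=f_0+g\,dS$. Coercivity gives $\|\nabla v\|\lesssim\|L_\alpha v\|$. The tangential part of $\nabla v$ has no jumps and vanishes on $\partial\Omega$. So Lemma~\ref{lem:trace}, with $c_\alpha$ in place of $a$, gives $\|\nabla v\|_\cH\lesssim\|L_\alpha v\|$ uniformly in $\alpha$.

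The map $L_0$ is onto. To see this, let $v\in H_0^1$ solve $\Delta v=f_0+g\,dS$. The field $\nabla\cS g$ is a Cauchy integral, and so lies in $\cH$. The field $\nabla(v+\cS g)$ has curl zero, divergence $f_0$ and tangential trace $n\times\nabla\cS g\in L^2(\partial\Omega)$, and so lies in $\cH$ by (R5). By the method of continuity $L_1$ is onto as well. Uniqueness in $H_0^1$ finishes the proof.
\end{proof}

\subsection{Convergence Analysis}

For $r\in L^2(\Sigma)^8$, extended by zero to $\cF$, define
\begin{equation}\label{M}
 Mr=v^\inc|_\Sigma,\qquad v=\cL^{-1}(0,r,0).
\end{equation}
By Proposition~\ref{prop:iso}, $M$ is bounded on $L^2(\Sigma)^8$.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)} and $0<\theta<1$. Let $(E,H)$ solve Maxwell's problem, and put $u=(E,H,0,0)$ and $g=\tau u|_\Sigma$. The subdomain problems in \eqref{schwarz} are well posed in $\cH$, and for every $g^0\in L^2(\Sigma)^8$
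\begin{equation}\label{rate}
 \|g^m-g\|_\Sigma\le\rho^m\|g^0-g\|_\Sigma,\qquad
 \rho=\Big(1-\frac{\theta(1-\theta)}{C^2}\Big)^{1/2}<1,
\end{equation}
where $C=\|M\|$. Moreover $\|u^m-u\|_\cH\lesssim\rho^m\|g^0-g\|_\Sigma$.
\end{theorem}

\begin{proof}
With $v$ as in \eqref{M}, the energy identity gives
\begin{equation}\label{coercive}
 \re\la r,Mr\ra_\Sigma=\re b(v,v)\ge\tfrac12\|r\|^2 .
\end{equation}
So $M$ is invertible, with $\|M^{-1}\|\le2$. By Propositions~\ref{prop:iso} and~\ref{prop:equiv}, $u^m$ solves the subdomain problems if and only if $u^m-u=\cL^{-1}(0,r^m,0)$ for some $r^m\in L^2(\Sigma)^8$ with $Mr^m=g^m-g$. This proves well-posedness. Since $(u^m)^\out=g^m-r^m$, the update is $g^{m+1}=g^m-\theta r^m$. By \eqref{coercive},
$$
 \|g^{m+1}-g\|^2=\|Mr^m-\theta r^m\|^2\le\|g^m-g\|^2-\theta(1-\theta)\|r^m\|^2 .
$$
As $\|r^m\|\ge\|g^m-g\|/C$, we obtain \eqref{rate}. Finally $\|u^m-u\|_\cH\lesssim\|r^m\|\le2\|g^m-g\|$.
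\end{proof}

\begin{remark}\label{rem:gmres}
The algorithm is Richardson's iteration for an interface equation with operator $M^{-1}$, and we have shown that $\|I-\theta M^{-1}\|\le\rho$. GMRES in $L^2(\Sigma)$, with any restart length, therefore reduces the residual of that equation by at least the factor $\rho^m$ in $m$ steps.
\end{remark}

\begin{remark}
Some restriction on $\Gamma$ is unavoidable in an $L^2$ theory. Where several materials meet along an edge, the fields can grow like the distance to the edge to a power arbitrarily close to $-1$ \cite{CDN}. Their traces on an interface through that edge are then not square integrable.
\end{remark}

\section{The Case of Time Discretization}\label{sec:time}

Now let $s=2/\Delta t$. We begin with the configuration studied in \cite{DGG}, where the rate can be computed exactly.

\begin{theorem}\label{thm:half}
Let $\R^3$ be split into two half spaces by the plane $x=0$, and let $\varepsilon=\mu=1$ and $\sigma=0$. Put $k=(0,k_y,k_z)$ and $\lambda=(s^2+|k|^2)^{1/2}$. For square integrable subdomain solutions, the iteration \eqref{schwarz} multiplies the Fourier mode $k$ of the error by
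$$
 (1-\theta)I-\theta\,\frac{\ii A(k)}{\lambda+s}.
$$
Its norm on $L^2(\R^2)^8$ is $((1-\theta)^2+\theta^2)^{1/2}$ for every $\Delta t$, which is $1/\sqrt2$ for $\theta=\frac12$.
\end{theorem}

\begin{proof}
Here $\cA=D+s$ has the symbol $s+\ii A(\xi)$, with inverse $(s-\ii A(\xi))/(s^2+|\xi|^2)$. Transforming back in $x$, with $n=(1,0,0)$, the solution with jump $j(v)=r$ is
$$
 \hat v(x,k)=e^{-\lambda|x|}\Big(\frac{s-\ii A(k)}{2\lambda}+\frac{\operatorname{sign}x}{2}A(n)\Big)\hat r(k).
$$
Since $v^\inc=\{v\}+\frac12r$, the symbol of $M$ is $(\lambda+s-\ii A(k))/(2\lambda)$. From $A(k)^2=|k|^2=\lambda^2-s^2$ we see that its inverse is $I+\ii A(k)/(\lambda+s)$. The iteration operator is $I-\theta M^{-1}$. Its symbol is normal, and all its eigenvalues have squared modulus $(1-\theta)^2+\theta^2(\lambda-s)/(\lambda+s)$. Taking the supremum over $k$ gives the result.
\end{proof}

This explains the role of the two scalars. For the six Maxwell fields, the double step computed in \cite{DGG} shows that the classical iteration has the real eigenvalues $\pm(\lambda-s)/(\lambda+s)$. They accumulate at $1$, and no relaxation moves them away. For the extended system the eigenvalues are $\pm\ii|k|/(\lambda+s)$. Their modulus also tends to one, so the unrelaxed method is no better. But they accumulate at $\pm\ii$, and relaxation moves them inside the unit disk.

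\begin{theorem}\label{thm:time}
Assume {\rm(A1)} and {\rm(A3)}, and let $s=2/\Delta t\ge1$. The constant $C$ in \eqref{rate} is bounded independently of $\Delta t$. If the cells are the tetrahedra of a conforming mesh, each of diameter at least $\Delta t/2$, the bound depends on the cells and the subdomains only through the shape regularity of that mesh.
\end{theorem}

\begin{proof}
We have $|V|\lesssim s$ and $\re(Vv,v)\gtrsim s\|v\|^2$, and Lemma~\ref{lem:trace} is uniform for $a=\varepsilon+\sigma/s$. Let $\cL v=(0,r,0)$ or $\cL'v=(0,r,0)$. By \eqref{form} and \eqref{energy}, $s\|v\|^2+|v|_*^2\lesssim\|r\|\,\|\gamma v\|$. The equation gives $s^{-1}\|Dv\|^2\lesssim s\|v\|^2$. Lemma~\ref{lem:trace} with $t=s$ then yields $\|v\|_s^2\lesssim\|r\|\,\|\gamma v\|$, and so
\begin{equation}\label{uniform}
 \|v\|_s\lesssim\|r\| .
\end{equation}
In particular $\|M\|\lesssim1$.

The cells enter this argument only in the proof of Lemma~\ref{lem:trace}, through the bounds for the traces of $\cC F$ and $\cC(\beta\,dS)$ in the ball and on $\Gamma_l$. Under the second hypothesis a ball of radius $\delta\le1/s$ meets a bounded number of cells. Both $\beta$ and the traces in question are then carried by a bounded number of planes. The trace inequality on a plane has an absolute constant. So does the Cauchy integral from one plane to another, by (R1) and (R3) in a half space. Hence \eqref{uniform} holds with the stated dependence.
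\end{proof}

\section{Discretization in Space}\label{sec:dg}

Let $\cT$ be a conforming tetrahedral mesh that resolves the cells, with element diameters $h_K\le h$. Let $V_h$ be the space of discontinuous $\mathbb C^8$-valued polynomials of degree at most $p\ge0$ on $\cT$, and $\Pi$ the $L^2$ projection onto $V_h$. Constants may depend on $p$ and on the shape regularity of $\cT$, but not otherwise on the mesh. We do not assume quasi-uniformity.

Let $b_h$ and $|\cdot|_*$ be defined by \eqref{form} and \eqref{energy}, with the elements in place of the cells. Both identities remain valid on $\cH+V_h$ by Lemma~\ref{lem:H}, and fields in $\cH$ have no jumps inside the cells. The problem
\begin{equation}\label{dg}
 u_h\in V_h,\qquad b_h(u_h,v)=(f,v)\quad\text{for all }v\in V_h
\end{equation}
is the upwind discontinuous Galerkin method for \eqref{extended}, see \cite{EG}. For $p=0$ it is a finite volume method. The discrete Schwarz algorithm reads
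\begin{equation}\label{dgschwarz}
\begin{aligned}
 &b_h(u_h^m,v)+\la(u_h^m)^\out-g^m,v^\inc\ra_\Sigma=(f,v)\quad\text{for all }v\in V_h,\\
 &g^{m+1}=(1-\theta)g^m+\theta\,(u_h^m)^\out .
\end{aligned}
\end{equation}
The terms on $\Sigma$ combine to $\la(u_h^m)^\inc-g^m,v^\inc\ra$, so the subdomains decouple. This is the damped block Jacobi method for \eqref{dg}, with one block for each subdomain.

Fields with $L^2$ jumps have just enough regularity for the projection error on the faces to stay bounded. We write $\|v\|_{\partial\cT}^2=\sum_K\|v|_K\|_{\partial K}^2$.

\begin{lemma}\label{lem:approx}
For $v\in\cH$ and $t\ge1$, $\|v-\Pi v\|_{\partial\cT}\lesssim\|v\|_t$. Moreover $\|v-\Pi v\|+\|v-\Pi v\|_{\partial\cT}\to0$ as $h\to0$, uniformly on compact subsets of $\cH$ and on bounded subsets of $H^1(\Omega)^8$.
\end{lemma}

\begin{proof}
The trace and Poincar\'e inequalities give, for $v\in H^1(K)$,
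\begin{equation}\label{localapprox}
 \|v-\Pi v\|_{\partial K}^2\lesssim\min\big(\|v\|_K\|\nabla v\|_K,\ h_K\|\nabla v\|_K^2\big).
\end{equation}
By density it suffices to prove the first claim for $v\in H^1(Q)^8$ on one cell. Split $v=v_0+v_1$ by Lemma~\ref{lem:H}(iii). The first bound in \eqref{localapprox} handles $v_0$. If $\overline K$ does not meet $\partial Q$, then $d\gtrsim h_K$ on $K$ by shape regularity. By the second bound, these elements contribute $O(\|d^{1/2}\nabla v_1\|^2)$.

On the other elements we use $\|v_1-\Pi v_1\|_{\partial K}^2\lesssim\|v_1\|_{\partial K}^2+h_K^{-1}\|v_1\|_K^2$. Their total contribution is $O(\|Nv_1\|^2+\int|v_1|^2d\mathfrak m)$, where $\mathfrak m$ is the sum over these elements of $dS$ on $\partial K\setminus\partial Q$ and $h_K^{-1}dx$ on $K$. We check that (R3) applies. A ball of radius $\delta$ meets a bounded number of elements with $h_K>\delta$, and each gives it mass $O(\delta^2)$. Each of the elements with $h_K\le\delta$ that meets the ball has mass $O(h_K^2)$, and shares a vertex with a face on $\partial Q$ of comparable diameter. These faces lie in a ball of radius $O(\delta)$, and each is used a bounded number of times. So the ball has mass $O(\delta^2)$, and the first claim follows.

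The second claim follows from the first, from \eqref{localapprox} and from density.
\end{proof}

We cannot expect the traces of the discrete solution to converge at a rate for such data. A duality argument shows, however, that they stay bounded, and this is all we need.

\begin{lemma}\label{lem:galerkin}
Let $v\in\cH$ and $v_h\in V_h$, and suppose that $e=v-v_h$ satisfies $b_h(e,\cdot)=0$ on $V_h$. For fixed $s$ there is $h_0>0$ such that, for $h\le h_0$ and $t=1$,
\begin{equation}\label{galerkin}
 t^{1/2}\|e\|+\|e^\out\|_\Sigma\lesssim\|v\|_t ,
\end{equation}
and $\|e\|\le o(1)\|v\|_\cH$ as $h\to0$. For real $s\ge1$, \eqref{galerkin} holds with $t=s$ for every $h$, uniformly in $s$.
\end{lemma}

\begin{proof}
In both cases $|V|\lesssim t$. Write $e=\eta+\xi$ with $\eta=v-\Pi v$ and $\xi\in V_h$. Then $b_h(\xi,\xi)=-b_h(\eta,\xi)$. We use the second line of \eqref{form}, together with $(\eta,D\xi)=0$, to get
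\begin{equation}\label{dg1}
 \re(V\xi,\xi)+\tfrac12|\xi|_*^2\lesssim t\|\eta\|\,\|\xi\|+\|\eta\|_{\partial\cT}|\xi|_* .
\end{equation}
For $z\in\cH$ and $\zeta=z-\Pi z$ we have $b_h(e,z)=b_h(e,\zeta)$. The first line of \eqref{form} and $(Dv_h,\zeta)=0$ give
\begin{equation}\label{dg2}
 |b_h(e,z)|\lesssim(\|Dv\|+t\|e\|)\|\zeta\|+|e|_*\|\zeta\|_{\partial\cT}.
\end{equation}
We claim that
\begin{equation}\label{dg3}
 t^{1/2}\|e\|+|e|_*\lesssim\|v\|_t .
\end{equation}
For real $s=t\ge1$ this follows from \eqref{dg1}, Lemma~\ref{lem:approx} and $\re(V\xi,\xi)\gtrsim t\|\xi\|^2$.

For fixed $s$ and $t=1$, \eqref{dg1} gives only $|e|_*\lesssim\|v\|_\cH+\|e\|$, and we argue as in \cite{Schatz}. Let $\cL'z=(e,0,0)$, so that $b_h(e,z)=\|e\|^2$. The field $z_0=-\cC e$ is bounded in $H^1$ by $\|e\|$, and
$$
 \cL'(z-z_0)=-(V^*z_0,\ j(z_0),\ B'z_0)
$$
depends compactly on $e\in L^2$. By Proposition~\ref{prop:iso} and Lemma~\ref{lem:approx}, $\|\zeta\|+\|\zeta\|_{\partial\cT}\le o(1)\|e\|$. Now \eqref{dg2} gives $\|e\|\le o(1)(\|v\|_\cH+\|e\|)$. For small $h$ this proves $\|e\|\le o(1)\|v\|_\cH$ and \eqref{dg3}.

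Finally let $\cL'z=(0,-r,0)$ with $r\in L^2(\Sigma)^8$. Then $b_h(e,z)=\la e^\out,r\ra_\Sigma$, and $\|z\|_t\lesssim\|r\|$ by Proposition~\ref{prop:iso} or by \eqref{uniform}. By \eqref{dg2}, \eqref{dg3} and Lemma~\ref{lem:approx}, $|\la e^\out,r\ra|\lesssim\|v\|_t\|z\|_t\lesssim\|v\|_t\|r\|$.
\end{proof}

\begin{theorem}\label{thm:dg}
Assume {\rm(A1)--(A3)}, and fix $s$, $\theta\in(0,1)$, the degree $p$ and a bound on the shape regularity. There are $h_0>0$ and $C<\infty$ such that the following holds for every mesh that resolves the cells and has $h\le h_0$. Problem \eqref{dg} and the subdomain problems in \eqref{dgschwarz} are uniquely solvable. With $g_h=u_h^\out|_\Sigma$,
$$
 \|g^m-g_h\|_\Sigma\le\rho^m\|g^0-g_h\|_\Sigma,\qquad \rho=\Big(1-\frac{\theta(1-\theta)}{C^2}\Big)^{1/2},
$$
and $\|u_h^m-u_h\|\lesssim\rho^m\|g^0-g_h\|_\Sigma$. As $h\to0$, $u_h\to(E,H,0,0)$ in $L^2(\Omega)$.

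For real $s=2/\Delta t\ge1$ no restriction on $h$ is needed, and $C$ is independent of $\Delta t$. Under the second hypothesis of Theorem~\ref{thm:time}, $C$ is also independent of the number of cells and of subdomains.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:galerkin} with $v=0$ shows that \eqref{dg} is uniquely solvable. With $v=(E,H,0,0)$ and Proposition~\ref{prop:equiv} it gives the convergence of $u_h$.

For $r\in L^2(\Sigma)^8$, let $v_h\in V_h$ solve $b_h(v_h,y)=\la r,y^\inc\ra_\Sigma$ for all $y\in V_h$, and define
$$
 M_hr=v_h^\out|_\Sigma+r .
$$
The field $v=\cL^{-1}(0,r,0)$ satisfies the same equations, so Lemma~\ref{lem:galerkin} applies and
$$
 \|M_hr\|\le\|v^\out\|_\Sigma+\|(v-v_h)^\out\|_\Sigma+\|r\|\lesssim\|v\|_t\lesssim\|r\| .
$$
Thus $\|M_h\|\le C$ independently of the mesh. By \eqref{energy}, $\re\la r,v_h^\inc\ra_\Sigma\ge\frac12\|j(v_h)\|_\Sigma^2$, and therefore
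$$
 \re\la r,M_hr\ra\ge\tfrac12\|j(v_h)\|_\Sigma^2-\re\la r,j(v_h)\ra_\Sigma+\|r\|^2\ge\tfrac12\|r\|^2 .
$$
This is \eqref{coercive} for $M_h$. A function $u_h^m$ solves the subdomain problems if and only if $u_h^m-u_h$ is the function $v_h$ associated with some $r^m$ that satisfies $M_hr^m=g^m-g_h$. In that case $r^m=g^m-(u_h^m)^\out$. The proof of Theorem~\ref{thm:main} now applies unchanged, and \eqref{galerkin} bounds $\|u_h^m-u_h\|$ by a multiple of $\|r^m\|$.

For real $s\ge1$ we take $t=s$ and use \eqref{uniform}. The only further dependence on the cells is in Lemma~\ref{lem:approx}, through Lemma~\ref{lem:H}(iii) and (R3). These estimates are invariant under the rescaling of $Q$ to unit diameter, which replaces $t$ by $t\operatorname{diam}Q$. They are therefore uniform over shape regular tetrahedra with $s\operatorname{diam}Q\ge1$.
\end{proof}

The bound of Remark~\ref{rem:gmres} for GMRES holds for $M_h^{-1}$ with the same $\rho$.

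\section{Conclusions}\label{sec:concl}

Transmitting the two characteristic variables with speed zero changes the behavior of the classical Schwarz method for Maxwell's equations. For the extended system, under (A1)--(A3), the relaxed method converges geometrically without overlap, and at a mesh independent rate after upwind discretization. It needs no tangential derivatives, no optimized parameters, no non-local operators and no special treatment of cross points. The reason is that the transmission problem for an elliptic first order system of Dirac type is well posed with jumps in $L^2$, the same space in which the characteristic exchange conserves energy.

Several questions remain. Our constants are not explicit in $\omega$, and we have made no numerical comparison with optimized conditions at practical mesh sizes. Junctions of three or more materials and anisotropic coefficients are not covered, and the former will in general need weighted norms. Edge elements and the Yee scheme have natural extensions by the same two scalars, and a mesh independent rate for them would follow from an analogue of Lemma~\ref{lem:galerkin}. It would also be interesting to know which other hyperbolic systems, for instance elasticity, admit an extension with the same effect.

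\end{document}
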